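# How Much Disclosure Stops Targeted Advertising?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Titova (2025) shows that truthful targeted ads let a challenger win polarized elections, and that this advantage disappears if voters see one another's ads. How much less disclosure would do? I study her model with $n$ separately targetable voters, a vote quota, and preferences that are smooth at the status quo. The challenger runs at most $q$ distinct ads, where $2\le q\le n$. A regulator publishes every ad, together with an arbitrary deterministic summary of the $n\log q$ bits that record who saw what. For the challenger to lose in every equilibrium, the summary must be a fraction $\Delta/n-O(1/\log n)$ of that length, where $\Delta$ is the number of left and right voters in excess of the quota. A fraction $\Delta/n$ suffices. Under simple majority, the critical fraction is asymptotically one half minus the share of status quo voters. When $q$ is large, falling short by a fixed fraction leaves the challenger's best equilibrium odds bounded away from zero.

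**Keywords:** persuasion, verifiable information, targeted advertising, transparency

**JEL classification:** D72, D82, D83

## 1. Introduction

Transparency has been the main policy response to political microtargeting. Large platforms opened public archives of political ads in 2018, and the European Union's 2024 regulation on political advertising requires information about how ads were targeted. Such measures publish the ads and some summary of their audiences. They stop short of listing who saw which ad.

Titova (2025) gives a theoretical case for transparency. In her model, a privately informed challenger needs votes from both sides of the status quo. He cannot get them with a public message, but he can with different true statements to different voters. If voters observe each other's messages, they share a belief and he loses again. That argument discloses every ad together with its recipients. This paper determines how far the requirement can be weakened.

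I keep her spatial model and verifiable messages, and assume that preferences are smooth at the status quo. The challenger needs $K$ of $n$ votes, can address each voter separately, and runs at most $q$ distinct ads. The text of all ads is always public. The *targeting file*, which says who received which ad, takes $n\log q$ bits. A *disclosure rule* publishes any deterministic function of the campaign, and its *rate* is the length of its report as a fraction of the file. The relevant feature of the election is its *surplus* $\Delta$: the number of left and right voters minus $K$.

The main result, Theorem 1, is a lower bound that covers all such rules. In a polarized election, the smallest rate at which the challenger loses in every equilibrium is
$$\frac{\Delta}{n}-O\!\left(\frac1{\log n}\right),$$
uniformly in $2\le q\le n$ and in the prior. Rate $\Delta/n$ is achieved by matching $\Delta$ left voters with $\Delta$ right voters and letting partners decode each other's ads. Titova's remedy can therefore be compressed, but only by a constant factor when $\Delta$ is proportional to $n$.

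Theorem 2 bounds what shorter reports accomplish. A rule of rate $\rho$ hurts the challenger no more than raising his quota by $(\rho+3/\log q)n$ votes. In particular, if $\Delta$ is proportional to $n$ and $q$ grows, a report of vanishing rate has a vanishing effect on his best equilibrium odds.

For an example, take a large majority election with quadratic preferences and a uniform prior on $[-1,1]$. Let 45% of voters have bliss point $-0.2$, 45% have bliss point $0.2$, and 10% prefer the status quo. Titova's strategy treats each side as one audience and wins with probability 20%. By varying whom he courts within each side, the challenger wins with probability 48%, even though all ads are published. He could do no better if they were secret. With many ads, every rule of rate 10% leaves him odds of at least 30% in the limit. Reducing his odds to zero takes a rate of 40%.

The gain from varying one's audience is not my idea. Salcedo (2019) shows that a cheap-talk sender who needs only part of an audience becomes credible by choosing that part at random, and my no-report benchmark applies his mechanism. Arieli and Babichenko (2019) and Chan et al. (2019) study private persuasion with commitment. The closest work on partly private communication is by Babichenko et al. (2022), whose receivers observe overlapping channels, and Haghtalab, Qiao, and Yang (2025), who bound the cost of leaked signals. In both, the sender commits and receivers observe some of the signals themselves. Here the sender cannot commit, and the regulator may compute any function of the messages. Lin and Liu (2024) make one particular summary observable, the distribution of messages, and ask which policies it makes credible. The device in my upper bound, a public announcement decoded with private information, is familiar from Lehrer and Sorin (1997); see also Kuwahara, Mikami, and Yamamoto (2026).

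The new technical ingredient is Lemma 4, an analogue of the Singleton (1964) bound for codes. It says that any set of somewhat more than $q^t$ ad assignments, however chosen, can be used to secure $t$ votes. Theorem 2 uses instead a Sauer-type inequality of Hanneke et al. (2026).

## 2. Model

Logarithms are binary unless indicated, and $[q]=\{1,\dots,q\}$. There is a challenger (he) and $n$ voters (she). The challenger's policy outcome is $x\in X=[-1,1]$, and the status quo is $0$. There are $\ell$ left voters, forming the set $L$, and $r$ right voters, forming the set $R$. The remaining voters have their bliss point at the status quo and, following Titova, always reject.

A regulator first announces a *disclosure rule* $f$, a deterministic function of the profile of ads. The rule has *length* $b$ if it takes at most $2^b$ values, and its *rate* is $\rho=b/(n\log q)$. Play then proceeds in four steps.

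1. The challenger learns $x$, drawn from an atomless prior $\mu_0$ with full support.
2. He chooses, possibly at random, a profile $m=(m_1,\dots,m_n)$ of ads. Each ad is a Borel subset of $X$ containing $x$. At most $q$ ads are distinct, where $2\le q\le n$. The case $q=n$ imposes no restriction.
3. Voter $i$ observes her ad $m_i$, the *library* $\{m_1,\dots,m_n\}$ as an unordered set, and the *report* $f(m)$.
4. Each voter approves or rejects. The challenger gets $1$ if at least $K$ voters approve and $0$ otherwise.

Voters are expressive. Voter $i\in L\cup R$ has a continuous net payoff from approval $\alpha_i(x)$ and approves exactly when its expectation is non-negative. I maintain two assumptions.

**Assumption 1.** Under any belief other than the point mass $\delta_0$, a left voter and a right voter do not both have non-negative expected net payoffs.

**Assumption 2.** There is $M\ge1$ such that, after rescaling payoffs by positive constants, $|\alpha_i(x)+x|\le Mx^2$ for $i\in L$ and $|\alpha_i(x)-x|\le Mx^2$ for $i\in R$.

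Assumption 1 is Titova's condition (SC1). Assumption 2 is additional. It holds for twice continuously differentiable single-peaked payoffs with nonzero slope at $0$. Quadratic preferences, $\alpha_i(x)=2v_ix-x^2$ with bliss point $v_i$, satisfy both.

Throughout, the election is *polarized*:
$$\max\{\ell,r\}<K\le \ell+r .$$
Its *surplus* is $\Delta=\ell+r-K$. Under simple majority with a share $s$ of status quo voters, $\Delta/n=1/2-s+O(1/n)$. Titova's polarized baseline election, in which each side is one audience, corresponds to $\Delta=0$.

In equilibrium, every type of the challenger optimizes, beliefs follow Bayes' rule on the path, and all beliefs are supported on the intersection of the ads in the library. (I identify the set of ads with $[0,1]$ by a fixed bijection. This orders the ads, and strategies and rules are measurable with respect to it.) Let $U(f)$ be the supremum of the challenger's ex-ante odds of winning over all equilibria. As in Titova's paper, the election is *unwinnable* if $U(f)=0$.

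## 3. Analysis

### Publishing the Ads

I begin with the constraint that the library alone imposes.

**Definition 1.** A *plan with quota $Q$* consists of Borel functions $w$ and $(y_i)_{i\in L\cup R}$ on $X$ such that
$$0\le y_i\le w\le1,\qquad \sum_i y_i\ge Qw,\qquad \int\alpha_iy_i\,d\mu_0\ge0\quad\text{for all }i .$$
Its *value* is $\int w\,d\mu_0$. Let $\Lambda(Q)$ be the supremum of these values.

**Lemma 1.** *In any equilibrium under any rule, the functions $w(x)=\Pr(\text{win}\mid x)$ and $y_i(x)=\Pr(\text{win and } i \text{ approves}\mid x)$ form a plan with quota $K$.*

**Proof.** Only the last constraint needs an argument. Call a library winning if some profile with that library wins. A type who can send one profile with a given library can send all of them. Hence, almost surely, the challenger wins exactly when his library is winning. The event "win and $i$ approves" is thus determined by what $i$ observes, and on it her conditional expectation of $\alpha_i$ is non-negative. Taking expectations gives $\int\alpha_iy_i\,d\mu_0\ge0$. ∎

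All my equilibria come from one construction. A *fiber* is a set of profiles with the same library and the same report. Suppose that the ads in this library have intersection $W$, and that each type $x\in W$ draws a profile from the fiber according to $\pi(\cdot\mid x)$. Call ad $a$ *convincing* for voter $i\in L\cup R$ if
$$\int_W\alpha_i(x)\,\pi(m_i=a\mid x)\,d\mu_0(x)\ge0 .$$

**Lemma 2.** *If $0\in W$ and every profile used by $\pi$ gives convincing ads to at least $K$ voters, then there is an equilibrium in which the challenger wins exactly when $x\in W$.*

**Proof.** Types in $W$ follow $\pi$. The others send $X\setminus W$ to everyone.

After a library whose intersection is not contained in $W$, give all voters one common belief supported on the part of that intersection outside $W$. Use the Bayesian posterior if the library is on the path. This belief is not $\delta_0$, so at most $\max\{\ell,r\}<K$ voters approve. Every profile available to a type outside $W$ has such a library, so these types cannot gain by deviating.

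After the library of the fiber, a voter uses Bayes' rule if her observation has positive probability, and believes $\delta_0$ otherwise. In both cases she approves a convincing ad, since $\alpha_i(0)=0$. Types in $W$ therefore win for sure. The remaining beliefs can be any admissible ones. ∎

If $X\setminus W$ contains distinct points $x_1,\dots,x_q$, the ads $W\cup\{x_a\}$ form a library of size $q$ with intersection $W$. Identify these ads with $[q]$. At least $q!\,q^{n-q}\ge q^ne^{-q}$ profiles use all of them. Under a rule of length $b$, this library therefore has a fiber $F\subseteq[q]^n$ with
$$\log|F|\ge n\log q-2q-b. \tag{1}$$
The rule may depend on the text of the ads, so $W$ must be chosen before $F$ is known. The next lemma supplies a suitable choice.

**Lemma 3.** *For each $\gamma\in(0,1]$ there are $\eta_\gamma>0$ and an interval $W_\gamma=[-a,a']$ with $0<a,a'<1$, depending only on $\mu_0$, $M$, and $\gamma$, with the following property. Writing $W^-=[-a,0]$ and $W^+=(0,a']$,*
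$$\int_{W_\gamma}\alpha_i\,d\mu_0\ge\eta_\gamma\quad(i\in R),\qquad \int_{W^-}\alpha_i\,d\mu_0+\theta\int_{W^+}\alpha_i\,d\mu_0\ge\eta_\gamma\quad(i\in L,\ 0\le\theta\le1-\gamma).$$

**Proof.** Since $\mu_0$ is atomless with full support, we can choose $a,a'\le\gamma/(8M)$ so that $\int_{W^+}|x|\,d\mu_0=h>0$ and $\int_{W^-}|x|\,d\mu_0=(1-\gamma/2)h$. If $\alpha_i$ is replaced by its linear part, both expressions are at least $\gamma h/2$. By Assumption 2, the replacement changes them by at most $M\int_{W_\gamma}x^2d\mu_0\le\gamma h/4$. Take $\eta_\gamma=\gamma h/4$. ∎

In words, right voters approve on learning only that $x\in W_\gamma$. A left voter approves any ad that is somewhat less likely to come from $W^+$ than from $W^-$.

### Disclosing the Targeting

**Theorem 1.** *Consider a polarized election satisfying Assumptions 1 and 2, with $2\le q\le n$.*

1. *Some disclosure rule of length $\Delta\log q$ makes the election unwinnable.*
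2. *Every deterministic disclosure rule that makes it unwinnable has length*
$$b\ \ge\ \big(\Delta-6\sqrt{n\log n}\big)\log q-2q .$$
*If $q=2$, then also $b\ge\Delta-2\log n-5$.*

Dividing by $n\log q$ gives the critical rate $\Delta/n-O(1/\log n)$. Part 2 rests on a combinatorial property of large sets. For a distribution $P$ on $[q]^\ell$, let $P_i$ denote its $i$th marginal.

**Definition 2.** A set $G\subseteq[q]^\ell$ *secures $t$ votes* if there are probability distributions $P^-$ and $P^+$ on $G$ such that every $g$ in the support of either has at least $t$ coordinates $i$ with $P_i^+(g_i)<P_i^-(g_i)$.

A set in which only $t$ coordinates vary does not secure $t$ votes, and it can have $q^t$ elements. The following lemma, proved in the appendix, shows that no set that fails is much larger in exponent.

**Lemma 4.** *Let $1\le t\le\ell\le n$ and $2\le q\le n$. If a nonempty $G\subseteq[q]^\ell$ does not secure $t$ votes, then $\log_q|G|\le t+6\sqrt{n\log n}$. If $q=2$, then also $\log|G|\le t+2\log n+1$.*

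**Proof of Theorem 1.**

*The pairing rule.* For $j\le\Delta$, form $j$ disjoint pairs, each with one left and one right voter. This is possible because $\Delta<\min\{\ell,r\}$. Number the ads in the library in the fixed order. For each pair, report the sum modulo $q$ of the numbers of its two ads. This rule has length $j\log q$.

Each paired voter can recover her partner's ad, so partners have the same posterior almost surely. That posterior is almost surely not $\delta_0$, because $\mu_0(\{0\})=0$. By Assumption 1, each pair casts at most one vote for the challenger. The plan in Lemma 1 therefore satisfies
$$\sum_{i\text{ unpaired}}y_i\ge(K-j)\,w\quad\text{almost everywhere.} \tag{2}$$

For $j=\Delta$, exactly $K-\Delta$ voters in $L\cup R$ are unpaired, so $y_i=w$ almost everywhere for each of them. They include a left and a right voter. If $\int w\,d\mu_0>0$, both would approve under the belief proportional to $w\,d\mu_0$, contradicting Assumption 1. This proves part 1.

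*Choosing the ads.* For part 2, let $t=K-r=\ell-\Delta\ge1$. For each subset of $[q]^\ell$ that secures $t$ votes, fix distributions $P^\pm$ as in Definition 2. There are finitely many such subsets. Hence a single $\gamma\in(0,1]$ satisfies, for all of them,
$$P_i^+(a)<P_i^-(a)\quad\Longrightarrow\quad P_i^+(a)\le(1-\gamma)P_i^-(a). \tag{3}$$
Take a library of $q$ ads with intersection $W_\gamma$, and a fiber $F$ satisfying (1). Fix the ads of the voters outside $L$ at their most frequent joint value in $F$. The profiles that remain form a set $G\subseteq[q]^\ell$ with
$$\log|G|\ge\ell\log q-2q-b. \tag{4}$$

*The equilibrium.* Suppose that $G$ secures $t$ votes. Let types in $W^-$ draw from $P^-$ and types in $W^+$ draw from $P^+$. Each right voter always receives the same ad, which is convincing by Lemma 3. By (3) and Lemma 3, an ad $a$ with $P_i^+(a)<P_i^-(a)$ is convincing for left voter $i$. Every profile used thus convinces at least $r+t=K$ voters. Lemma 2 gives $U(f)\ge\mu_0(W_\gamma)>0$.

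If the election is unwinnable, $G$ therefore does not secure $t$ votes. Combining Lemma 4 with (4) and $\ell-t=\Delta$ gives both bounds. ∎

### Partial Disclosure

The odds produced by the last proof are positive but may be very small. When many ads are available, the challenger can do much better.

**Theorem 2.** *Consider a polarized election satisfying Assumptions 1 and 2, with $2\le q\le n$. Every deterministic disclosure rule $f$ of length $b$ satisfies*
$$\Lambda(K+k)\le U(f)\le\Lambda(K),\qquad\text{where } k=\left\lfloor\frac{b+3n}{\log q}\right\rfloor .$$
*If $f$ is constant, so that only the library is published, then $U(f)=\Lambda(K)$.*

The proof uses the following result. Say that $F\subseteq[q]^n$ *shatters* a set $S$ of coordinates if the projection of $F$ on $S$ contains a nonempty set $B$ with this property: for every $g\in B$ and $i\in S$, some other member of $B$ differs from $g$ only at $i$. Hanneke et al. (2026, Theorem 2.1, with list size one) prove that if the largest shattered set has size $d$, then
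$$|F|\le\sum_{j=0}^d\binom nj(q-1)^j. \tag{5}$$

**Proof of Theorem 2.** The upper bound is Lemma 1. The lower bound is trivial if $K+k>\ell+r$. Otherwise, take any plan with quota $K+k$. Let $p_i=y_i/w$ where $w>0$, and $p_i=1$ elsewhere. Then $\sum_ip_i\ge K+k$ everywhere.

*The winning set.* Because $\mu_0$ is atomless, Lyapunov's convexity theorem gives, for finitely many integrable functions $\phi$, a Borel set $W$ with $\int_W\phi\,d\mu_0=\int w\phi\,d\mu_0$ for each of them. Apply it to the functions $1$ and $\alpha_ip_i$ to obtain
$$\mu_0(W)=\int w\,d\mu_0,\qquad\int_W\alpha_ip_i\,d\mu_0\ge0\quad(i\in L\cup R). \tag{6}$$
By changing finitely many points, we may assume that $0\in W$ and that $X\setminus W$ has at least $q$ points.

*The voters who can still be targeted.* Take a library of $q$ ads with intersection $W$ and a fiber $F$ satisfying (1). By (5), $|F|\le2^nq^d$. Thus $(n-d)\log q\le b+2q+n\le b+3n$, and some shattered set $S$ omits at most $k$ voters.

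Fix $g$ in the corresponding set $B$. Given $T\subseteq S$, start from $g$ and change each coordinate of $S\setminus T$ once, staying in $B$. This yields a profile $m^T\in F$ such that, for $i\in S$, we have $m^T_i=g_i$ exactly when $i\in T$.

*The strategy.* Let $S'=S\cap(L\cup R)$, so that $\sum_{i\in S'}p_i(x)\ge K$. Type $x\in W$ lays half-open intervals of lengths $p_i(x)$, $i\in S'$, end to end. He shifts the integers by a uniform random amount and lets $T$ be the set of voters whose intervals contain a shifted integer. Then $|T|\ge K$ always, and $\Pr(i\in T\mid x)=p_i(x)$. He sends $m^T$. By (6), $g_i$ is convincing for each $i\in S'$. Lemma 2 gives $U(f)\ge\mu_0(W)$, which is the value of the plan.

*No report.* If $f$ is constant, start from a plan with quota $K$, take $S'=L\cup R$, and use two ads. Let $g_i$ be the first ad for left voters and the second for right voters. In $m^T$, members of $T$ receive $g_i$, the other voters in $S'$ receive the other ad, and status quo voters receive the first ad. Every $T$ with $|T|\ge K$ contains voters from both sides, so both ads are always used. These profiles form a fiber, and the same argument applies. ∎

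Since $k/n\le\rho+3/\log q$, the theorem yields bounds that do not deteriorate as the electorate grows.

**Corollary 1.** *Fix $\mu_0$, $M$, and $\kappa\in(0,1]$. There are constants $c,C>0$ such that, in every election as in Theorem 2 and for every rule $f$ of rate $\rho$:*

1. *If $\rho+3/\log q\le\Delta/n-\kappa$, then $U(f)\ge c$.*
2. *If $\Delta\ge\kappa n$, then $U(f)\ge\Lambda(K)-C(\rho+3/\log q)$.*

**Proof.** For $\gamma\in(0,1]$, define the *local plan* by $w=\mathbb 1_{W_\gamma}$, $y_i=w$ for $i\in R$, and $y_i=\mathbb 1_{W^-}+(1-\gamma)\mathbb 1_{W^+}$ for $i\in L$. It has quota $K+k$ whenever $k\le\Delta-\gamma n$. By Lemma 3, it satisfies $\int\alpha_iy_i\,d\mu_0\ge\eta_\gamma$ for all $i$. Taking $\gamma=\kappa$ proves part 1 with $c=\mu_0(W_\kappa)$.

For part 2, let $\gamma=\kappa/2$ and $C=\max\{1/\gamma,\ 2M/(\kappa\eta_\gamma)\}$. It suffices to show that $\Lambda(K+k)\ge\Lambda(K)-Ck/n$. We may assume $Ck/n<1$, so that $k<\gamma n\le\Delta-\gamma n$.

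Take a plan $(w,y)$ with quota $K$, and replace each $y_i$ by $y_i'=(1-k/\Delta)y_i+(k/\Delta)w$. Then $\sum_iy'_i\ge(K+k)w$. Since $|\alpha_i|\le2M$, we also have $\int\alpha_iy_i'\,d\mu_0\ge-2Mk/(\kappa n)$. Mixing $(w,y')$ with the local plan, with weight $Ck/n$ on the latter, makes these integrals non-negative. The result is a plan with quota $K+k$ and value at least $\int w\,d\mu_0-Ck/n$. ∎

For instance, suppose the report states how many left, right, and status quo voters saw each ad. It takes at most $2^{n+3q}\le2^{4n}$ values. Under the conditions of part 2, it lowers the challenger's best odds by at most $7C/\log q$.

## 4. Symmetric Election

A *symmetric election* has a uniform prior and quadratic preferences, with $\ell$ voters at $-v$ and $\ell$ voters at $v\in(0,1]$. For $v\le1/2$, a challenger who treats each side as one audience has best odds $v$ (Titova, 2025, Proposition 2). The bounds above can be compared with this number explicitly.

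**Proposition 1.** *In a polarized symmetric election:*

1. *$\Lambda(K+k)=\min\{1,\ 3v(\Delta-k)/(K+k)\}$ for $0\le k\le\Delta$.*
2. *Under the pairing rule with $j\le\Delta$ pairs, the challenger's odds are at most $3v(\Delta-j)/(K-j)$.*
3. *If $\Delta/K\ge2/3$, his odds are at most $\Lambda(K)$ even when there is no library and no report.*

The proof is in the appendix. In a large majority election, $\Delta/K$ approaches $1-2s$. If $s<1/6$, publishing every ad thus leaves the challenger's best odds as high as they could be under secrecy. Fix a rate $\rho<1/2-s$ and let $n$ and $q$ grow. The lowest odds that a regulator can enforce then lie, in the limit, between
$$\min\left\{1,\ 3v\,\frac{1-2s-2\rho}{1+2\rho}\right\}\quad\text{and}\quad\min\left\{1,\ 3v\,\frac{1-2s-2\rho}{1-2\rho}\right\}.$$
The bounds coincide at $\rho=0$, and both vanish at the critical rate. Setting $v=0.2$ and $s=0.1$ gives the example in the introduction. The exact curve between the two endpoints remains open.

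## 5. Discussion and Conclusion

Publishing the text of all ads suffices when the challenger needs every left and right voter. Each vote that he can spare adds, to leading order, one voter's worth of targeting data to what a deterministic rule must disclose. I close with three remarks on the scope of this conclusion.

### Personalized Reports

Suppose that each voter receives her own deterministic report, and let $f$ collect all of them. In Lemma 2, $f$ is constant across the winning types, and the beliefs that deter deviations depend only on the library. The lower bounds in Theorems 1 and 2 therefore still hold, with $b$ the combined length of the reports.

### Random Audits

The lower bounds cover a rule drawn at random and announced before the campaign. They do not cover a rule that uses fresh randomness afterwards, such as an audit of randomly chosen voters. The challenger could then no longer confine himself to a known fiber.

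### Equilibrium Selection

Like Titova's characterization of unwinnable elections, my results concern the challenger's best equilibrium. The constructions use his indifference among winning profiles, and they require each voter to know what her ad signifies. They identify what a disclosure rule can guarantee, which may be less than what it achieves when players coordinate poorly.

## Appendix

### Proof of Lemma 4 for $q=2$

Suppose that $G\subseteq\{0,1\}^\ell$ does not secure $t$ votes. The plan is to assign large, pairwise disjoint subsets of the cube to the members of $G$.

**Step 1: An order for each member.** For every $g\in G$ and nonempty $S\subseteq[\ell]$, some $i\in S$ has the following property: every $g'\in G$ with $g'_i\ne g_i$ agrees with $g$ on fewer than $t$ coordinates of $S$.

Otherwise, for each $i\in S$ pick $g^i\in G$ that differs from $g$ at $i$ and agrees with it on at least $t$ coordinates of $S$. (This configuration relaxes the star sets of Hanneke and Yang, 2015.) Let $P^-=\delta_g$, and let $P^+$ be the average of the $\delta_{g^i}$. Then $P_i^+(g_i)<1=P_i^-(g_i)$ for all $i\in S$. So $G$ secures $t$ votes, a contradiction.

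For each $g$, order the coordinates by starting from $S=[\ell]$ and repeatedly removing a coordinate with this property. Let $h=\lfloor(\ell-t)/2\rfloor$. Suppose that $g'\in G$ differs from $g$ exactly on $D\neq\varnothing$, and that the first element of $D$ has position $p$ in the order of $g$. Among the last $\ell-p+1$ coordinates, the two agree on $\ell-p+1-|D|$, and this number is at most $t-1$. Hence
$$p\ge2h+2-|D|. \tag{7}$$

**Step 2: Packing.** Let $\mathcal A(g)$ consist of the $h$-element subsets of the first $2h$ coordinates, in the order of $g$, that contain at least half of every initial segment of length at most $2h$. Their number is the Catalan number
$$\frac1{h+1}\binom{2h}h\ge\frac{4^h}{(h+1)(2h+1)}\ge\frac{2^{\ell-t-1}}{n^2}.$$
Write $g\oplus A$ for $g$ with the coordinates in $A$ flipped. I claim that the points $g\oplus A$, for $g\in G$ and $A\in\mathcal A(g)$, are all distinct.

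Suppose that $g\oplus A=g'\oplus A'$ with $g\ne g'$, $A\in\mathcal A(g)$, and $A'\in\mathcal A(g')$. Then $D$ is the symmetric difference of $A$ and $A'$. With $c=|A\cap A'|<h$, we have $|D|=2h-2c$. By (7), $D$ misses the first $2c+1$ coordinates in the order of $g$. At least $c+1$ of these belong to $A$. Being outside $D$, they also belong to $A'$, which contradicts $|A\cap A'|=c$.

It follows that $|G|\,2^{\ell-t-1}/n^2\le2^\ell$. Thus $\log|G|\le t+2\log n+1\le t+6\sqrt{n\log n}$. ∎

### Proof of Lemma 4 for $q\ge3$

Let $N=|G|$ and $\lambda=\sqrt{2n\ln n}$. Suppose that $\log_qN>t+6\sqrt{n\log n}$. Since $6\sqrt{n\log n}\ge2\lambda+2\log n+3$, we have
$$\log_q\frac{N}{\ell^2q^3}-2\lambda\ge t. \tag{8}$$
I show that $G$ secures $t$ votes. The idea is to designate at random the ads that each voter will reject. We then find enough profiles with $t$ approvals to adjust the marginals one voter at a time.

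**Step 1: Pruning.** Write $G[u]$ for the members of $G$ that begin with the string $u$. For a coordinate $i$ and distinct symbols $a,a'$, define the *weight* of $(i,\{a,a'\})$ as
$$\sum_{u\in[q]^{i-1}}\min\{|G[ua]|,|G[ua']|\}.$$
Whenever some weight is positive but less than $N/(\ell q^2)$, delete the smaller of $G[ua]$ and $G[ua']$ for every $u$, breaking ties arbitrarily. This removes fewer than $N/(\ell q^2)$ members and makes that weight zero permanently. There are fewer than $\ell q^2/2$ weights, so more than $N/2>1$ members survive.

From now on, $G$ denotes the surviving set. Call $(i,\{a,a'\})$ a *link* if its weight is positive. At least one link exists, and every link has weight at least $N/(\ell q^2)$. Let $\Gamma_i$ be the graph on $[q]$ whose edges are the links at $i$.

**Step 2: Random marking.** Independently for each $i$, mark one uniformly random symbol in each connected component of $\Gamma_i$. Call the unmarked symbols *good* at $i$. The *score* of a string on consecutive coordinates is its number of good symbols.

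Call a nonempty set $H$ of strings on the same consecutive coordinates *linked* if, whenever two members first differ at $i$, their symbols there are adjacent in $\Gamma_i$. Any nonempty set of equal-length prefixes of members of $G$ is linked. So is the set of continuations in $G$ of one such prefix.

*Claim: the maximum score in a linked set $H$ has expectation at least $\log_q|H|$.*

The proof is by induction on the length of the strings, and length zero is trivial. Split $H$ by its first symbol, and let $\pi_a>0$ be the fraction that begins with $a$. We can choose a part after seeing the marks at the first coordinate and then apply the induction hypothesis, because later marks are independent. It therefore suffices to show that
$$\mathbb E\max_a\big(\mathbb 1\{a\text{ is good}\}+\log_q\pi_a\big)\ge0. \tag{9}$$

This is clear if there is one part. Otherwise, all first symbols lie in one component of size $c\ge2$, in which exactly one symbol is marked. Let $z/q$ be the largest fraction, so that $z\ge1$. The second largest fraction is at least $(q-z)/(q(q-1))$.

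With probability $1-1/c\ge1/c$, the most frequent symbol is good, and the maximum in (9) is at least $\log_qz\ge0$. With probability $1/c$ it is marked, and the second most frequent symbol is good. The left side of (9) is thus at least
$$\frac1c\,\log_q\left(z\cdot\max\left\{\frac zq,\ \frac{q-z}{q-1}\right\}\right).$$
If $1\le z\le q-1$, then $z(q-z)\ge q-1$. If $z\ge q-1$, then $z^2\ge(q-1)^2\ge q$, because $q\ge3$. In both cases the expression is non-negative, which proves the claim.

McDiarmid's (1989) inequality states that if a function of at most $n$ independent variables changes by at most one when a single variable changes, then it falls more than $\lambda$ below its mean with probability at most $e^{-2\lambda^2/n}$. The maximum score is such a function of the markings of the coordinates. Hence, for every linked $H$,
$$\Pr\big(\text{maximum score in }H<\log_q|H|-\lambda\big)\le n^{-4}. \tag{10}$$

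**Step 3: Two high-scoring members for every link.** Fix a link $(i,\{a,a'\})$. Group the prefixes $u$ that contribute to its weight by the value of
$$j=\big\lfloor\log_q\min\{|G[ua]|,|G[ua']|\}\big\rfloor\in\{0,\dots,\ell-1\}.$$
Some group $H$ contributes at least $N/(\ell^2q^2)$. Each of its members contributes less than $q^{j+1}$, so
$$\log_q|H|+j\ge\log_q\frac N{\ell^2q^3}.$$

Let $u$ be the highest-scoring member of $H$, with ties broken in a fixed order. It depends only on the marks before $i$. The strings $ua$ and $ua'$ each have at least $q^j$ continuations in $G$. Apply (10) to $H$ and, conditionally on the marks before $i$, to these two sets of continuations. By (8), except with probability $3n^{-4}$, each of $G[ua]$ and $G[ua']$ contains a member with score at least $t$.

There are fewer than $n^3/2$ links, and $3/(2n)<1$. We can therefore fix a marking for which this holds at every link. Let $G'$ be the set of members of $G$ with score at least $t$.

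**Step 4: The two distributions.** For each link $(i,\{a,a'\})$, Step 3 gives $g,g'\in G'$ that agree before $i$ and have symbols $a,a'$ at $i$. The signed measure $\delta_{g'}-\delta_g$ has total mass zero and zero marginals before $i$. At $i$, it moves one unit from $a$ to $a'$.

Sum such measures along a path in $\Gamma_i$ from each good symbol to the marked symbol of its component. The result is a signed measure $\nu^i$ on $G'$ with total mass zero, zero marginals before $i$, and $i$th marginal equal to $-1$ at every good symbol.

The $i$th marginal of $\nu=\sum_jc_j\nu^j$ depends only on $c_1,\dots,c_i$. Choosing $c_1,c_2,\dots$ large enough in turn makes every marginal of $\nu$ negative at every good symbol. A link exists, so a good symbol exists and $\nu\ne0$. The positive and negative parts of $\nu$ have equal mass. Normalize them to obtain $P^+$ and $P^-$.

Both distributions are supported on $G'$, and $P_i^+(a)<P_i^-(a)$ whenever $a$ is good at $i$. Every member of $G'$ has at least $t$ good symbols, so the original set secures $t$ votes. ∎

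### Proof of Proposition 1

At outcome $x$, voters on the side of $x$ have net payoff $\phi_+(x)=2v|x|-x^2$. Voters on the other side have net payoff $\phi_-(x)=-2v|x|-x^2\le0$.

**Part 1.** Take a plan with quota $Q\in(\ell,2\ell]$. The $y_i$ sum to at least $Qw$, and those on the side of $x$ sum to at most $\ell w$. Therefore
$$\sum_i\alpha_iy_i\le\psi w,\qquad\text{where }\ \psi=\ell\phi_++(Q-\ell)\phi_-=2v(2\ell-Q)|x|-Qx^2 .$$
In particular, $\int\psi w\,d\mu_0\ge0$. Let $\beta=3v(2\ell-Q)/Q$ and $I=[-\beta,\beta]\cap X$. I claim that the plan has value at most $\mu_0(I)=\min\{1,\beta\}$.

This is trivial if $\beta\ge1$. If $\beta=0$, then $\psi<0$ almost everywhere, so the value is zero. If $0<\beta<1$, then $\int_I\psi\,d\mu_0=0$, $\psi(\beta)<0$, and $\psi\ge\psi(\beta)$ exactly on $I$. Hence
$$0\le\int(w-\mathbb 1_I)\,\psi\,d\mu_0\le\psi(\beta)\int(w-\mathbb 1_I)\,d\mu_0,$$
which proves the claim.

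To attain the bound, take $w=\mathbb 1_I$. Let $y_i=w$ when $i$ is on the side of $x$, and $y_i=(Q-\ell)w/\ell$ otherwise, with $y_i(0)=1$. By symmetry, $\int\alpha_iy_i\,d\mu_0=\frac1{2\ell}\int_I\psi\,d\mu_0\ge0$ for every $i$. Setting $Q=K+k$ gives part 1.

**Part 2.** By (2), the unpaired voters carry a plan with quota $K-j$. Apply part 1 with $\ell-j$ voters on each side, and note that $2(\ell-j)-(K-j)=\Delta-j$.

**Part 3.** Let $Q=K$. Then $\beta\ge2v$, and we may assume $\beta<1$. Consider an equilibrium in which voters see only their own ads, and let $w(x)$ be the probability of winning. The total net payoff of the approving voters has non-negative expectation. It is at most $\psi(x)$ when the challenger wins, and at most $\chi(x)=\ell\max\{\phi_+(x),0\}$ when he loses. Therefore
$$\int w\,(\chi-\psi)\,d\mu_0\le\int\chi\,d\mu_0=\int_I(\chi-\psi)\,d\mu_0 ,$$
where the equality holds because $\chi$ vanishes outside $I$ and $\int_I\psi\,d\mu_0=0$. The function $\omega=\chi-\psi=\ell\max\{-\phi_+,0\}-(K-\ell)\phi_-$ is increasing in $|x|$, and $\omega(\beta)>0$. Thus
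$$\omega(\beta)\int(w-\mathbb 1_I)\,d\mu_0\le\int(w-\mathbb 1_I)\,\omega\,d\mu_0\le0,$$
and the challenger's odds are at most $\mu_0(I)=\Lambda(K)$. ∎
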